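\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKI}{\ensuremath{\mathbf{LKI}}}
\newcommand{\SiLK}{\ensuremath{\mathcal{S}\mathit{i}\mathbf{LK}}}
\newcommand{\SiLKs}{\ensuremath{\mathcal{S}\mathit{i}\mathbf{LK}^{*}}}
\newcommand{\PA}{\ensuremath{\mathrm{PA}}}
\newcommand{\PRA}{\ensuremath{\mathrm{PRA}}}
\newcommand{\IS}[1]{\ensuremath{\mathrm{I}\Sigma_{#1}}}
\newcommand{\E}{\ensuremath{\mathcal{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\val}{{\downarrow}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\Neg}{\mathsf{neg}}
\newcommand{\Cond}{\mathsf{if}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\es}{\mathsf{es}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\blk}[2]{\langle #1\rangle_{i<#2}}

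\title{A Cut-Free Global Induction Mechanism for Peano Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Inductive proofs often pass through formulas more complex than the theorem they establish. Proof schemata replace the induction rule by links between proofs, and the \SiLK-calculus of Cerna and Lettmann builds such schemata for a fragment of Peano arithmetic. Its completeness theorem allows cuts, as does the later extension of proof schemata to the full theory. Working over the numeric sort, we extend the link mechanism by nested components, links that descend along ordinals below $\varepsilon_0$, and sequents of variable length. The resulting calculus has finite, syntactically checkable proofs and proves exactly the theorems of {\em Peano arithmetic}. Each of these theorems has a proof without cuts, even atomic ones, in which every formula is, up to its terms, a subformula of the end sequent. No bound below $\varepsilon_0$ on the ordinals suffices for this. For formulas $\exists x\forall y\,(t=u)$ with parameters, the ordinals needed in a cut-free proof determine exactly which of the fragments \IS{k}, $k\geq 1$, prove the formula.
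\end{abstract}

\section{Introduction}

Proof schemata grew out of the propositional schemata of V.~Aravantinos et al.~\cite{ACP} and the analysis of F\"urstenberg's proof by M.~Baaz et al.~\cite{Baaz}. In the form given to them by C.~Dunchev et al.~\cite{DLRW} and A.~Leitsch et al.~\cite{LPW}, they present an inductive argument as finitely many sequent proofs which call one another through {\em links}. D.~Cerna and M.~Lettmann~\cite{CL} turned this presentation into a calculus, \SiLK. They proved it sound and complete for the $k$-simple fragment of Peano arithmetic (\PA), where induction is confined to one parameter. Their motivation was the search for a calculus of induction with the {\em subformula property}, but their completeness theorem concerns proofs with cuts.

Later work widened the scope of schemata. D.~Cerna and A.~Loli\'c~\cite{CLo} reached all of \PA, again with cuts, and obtained a Herbrand theorem for the subsystem corresponding to primitive recursive arithmetic (\PRA). A.~Leitsch, A.~Loli\'c and S.~Mahler studied schemata for \PRA~\cite{LLM25}. More recently they extracted Herbrand systems from schemata based on point transition systems, provided that these are skolemized and have no quantified cuts~\cite{LLM26}. Among cyclic calculi, that of A.~Simpson~\cite{Simpson} is equivalent to \PA\ in the presence of cut, while Y.~Oda et al.~\cite{OBT} showed that cut-elimination fails for cyclic proofs with inductive definitions.

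There is a general obstacle, spelled out by S.~Hetzl and T.~L.~Wong~\cite[Section~2.2]{HW}. By G\"odel's second theorem, successor induction on formulas of bounded complexity cannot yield all $\Pi_1$-theorems of \PA. The classical way around it is the $\omega$-rule~\cite{Schuette}. E.~L\'opez-Escobar~\cite{LE} studied conservative restrictions of that rule, and G.~Mints~\cite{Mints78} and W.~Buchholz~\cite{Bu91,Bu97} showed how to describe cut-free $\omega$-proofs primitive recursively. In these descriptions the cut-free proof is still infinite, and its correctness is established in a separate theory.

We give a calculus \SiLKs\ in which the cut-free proof is itself a finite tree of sequents. Like \SiLK, it consists of \LK, a convergent rewrite system, and components with a basecase and a stepcase. None of its side conditions refers to truth or to provability in another theory. Components may be nested, and a link may descend along the ordinals below a fixed $\alpha<\varepsilon_0$, the {\em rank} of its component. A sequent may contain a {\em block} $F(0),\ldots,F(t-1)$ whose length is a term. With $\omega_1=\omega$ and $\omega_{k+1}=\omega^{\omega_k}$, we prove the following.
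\begin{enumerate}
\item \SiLKs\ is sound for \PA. Every theorem of \PA, of any quantifier complexity, has a cut-free proof with a single transfinite component, in which every formula is a subformula of the end sequent up to terms. For theorems of \IS{k}, $k\geq1$, a rank below $\omega_{k+1}$ suffices (Theorems~\ref{thm:sound} and~\ref{thm:complete}).
\item The bound $\varepsilon_0$ is optimal, and so is $\omega_{k+1}$ for $k\geq 2$. This remains so if computable functions and true equations are added to the calculus. In particular, the successor links of \SiLK\ do not give cut-free proofs of all theorems of \IS{2} (Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}).
\item For $k\geq1$, a formula $\exists x\forall y\,(t=u)$ with parameters is provable in \IS{k} if and only if it has a cut-free proof of rank below $\omega_{k+1}$ (Theorem~\ref{thm:exact}).
\end{enumerate}
All results concern the numeric sort. For \PA\ we allow uninterpreted predicate symbols, but we do not treat the additional sort of individuals used in~\cite{CL}.

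The ordinal analysis we use is that of Mints and Buchholz. The new work lies in folding the infinite proof, together with the verification of its correctness, into one finite cut-free proof. The key step is Lemma~\ref{lem:repl}, which shows that terms provably equal in \PRA\ can be exchanged inside any sequent without a cut.

Section~\ref{sec:prelim} fixes the language and lists the results we quote. Section~\ref{sec:eval} recalls $\omega$-proofs. Section~\ref{sec:calculus} presents the calculus, its derived rules and the unrolling of its proofs. Soundness, completeness and optimality are proved in Section~\ref{sec:properties}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Schematic Language}

{\em Ordinary terms} are built from variables, $0$, the successor $s$, and a symbol for each explicit or primitive recursive definition. Among the defining rules are
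\begin{align*}
0+y&\to y, & \Neg(0)&\to s0, & \Cond(0,y,z)&\to y, & p(0)&\to 0,\\
sx+y&\to s(x+y), & \Neg(sx)&\to 0, & \Cond(sx,y,z)&\to z, & p(sx)&\to x.
\end{align*}
General terms may also contain two {\em auxiliary} symbols $m$ and $\oplus$, with the rules
\begin{align*}
m(x,x,z)&\to z, & m(x,z,z)&\to x,\\
m(sx,sy,sz)&\to s\,m(x,y,z), & m(sx,0,sz)&\to sx+sz,\\
m(0,sy,sz)&\to m(0,y,z), & m(sx,sy,0)&\to m(x,y,0),\\
m(0,sy,0)&\to 0,\\
0\oplus x&\to x, & sy\oplus x&\to y\oplus sx.
\end{align*}
The first two are the identities of a Mal'cev operation~\cite{Malcev}. Let \E\ consist of all these rules. As required in~\cite{CL}, no defined symbol occurs in the arguments of a left-hand side.

\begin{lemma}
\label{lem:E}
\E\ is convergent, and closed terms normalize to numerals. Its equations are provable in \PRA\ if $\oplus$ is read as $+$ and $m(x,y,z)$ as $\max(\min(x,z),(x+z)\monus y)$.
\end{lemma}
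\begin{proof}
Every rule decreases in the lexicographic path order in which each symbol exceeds those introduced before it. The only overlaps are $m(x,x,x)$, $m(sx,sx,sz)$, $m(sx,sx,0)$, $m(sx,sz,sz)$ and $m(0,sz,sz)$. Their two reducts join in $x$, $sz$, $0$, $sx$ and $0$, respectively. The left-hand sides cover all tuples of numerals. The last claim is checked rule by rule. \qed
\end{proof}

Formulas are built from equations and atoms $X(\bar t)$, where $X$ is an uninterpreted predicate symbol, using $\neg,\wedge,\vee,\to,\forall,\exists$. We write $-A$ for an occurrence of $A$ in the antecedent and $+A$ for one in the succedent. If $F$ is such a {\em signed formula}, $F^\bot$ has the opposite sign. The {\em conjunctive} signed formulas $F$ and their {\em constituents} $F_j$ are
\[
\begin{array}{c|c|c|c|c|c|c}
F & +(A\wedge B) & -(A\vee B) & -(A\to B) & \ -\neg A\ & +\forall xA & -\exists xA\\ \hline
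F_j & +A,\ +B & -A,\ -B & +A,\ -B & +A & +A[x\backslash j] & -A[x\backslash j]
\end{array}
\]
For a connective the constituents are numbered from $0$, and for a quantifier $j$ is a term. If $F$ is conjunctive, then $F^\bot$ is {\em disjunctive} and has the constituents $(F_j)^\bot$.

\begin{definition}[Schematic sequent]
A {\em block} is an expression $\blk{F}{t}$, where $F$ is a signed formula, $t$ is a term, and the variable $i$ is bound in $F$. A {\em sequent} is a finite multiset of signed formulas and blocks. It is {\em ordinary} if it contains neither blocks nor auxiliary symbols.
\end{definition}

A block stands for $F[i\backslash 0],\ldots,F[i\backslash t-1]$. It iterates the comma in the way that the symbols $\bigvee$ and $\bigwedge$ of~\cite{ACP,CL} iterate connectives. By $S[t]$ we denote the result of substituting $t$ for a designated variable of $S$. Substitution always avoids capture.

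\subsection{The \LK-calculus and Arithmetic}

In signed notation, \LK\ has weakening, contraction, the axioms $-A,+A$ for atomic $A$, and the rules
\[
\frac{S,F_j\quad\text{for all }j}{S,F}\qquad
\frac{S,F_y}{S,F}\qquad
\frac{S,F_j}{S,F}\qquad
\frac{S,F\qquad S,F^\bot}{S}\ \mathit{cut}.
\]
The first rule is for conjunctive connectives. The second is for conjunctive quantifiers and has the eigenvariable $y$. The third is for disjunctive $F$. This version and the one in~\cite{CL} simulate each other without additional cuts.

\PA\ is the theory in the ordinary language with the successor axioms, the defining equations, and induction for all formulas. Its subtheories \PRA\ and \IS{k} have no uninterpreted symbols, and have induction for quantifier-free and for $\Sigma_k$-formulas, respectively. The ordinary sequents provable in \PA\ are those provable in the calculus \LKI. This is \LK\ together with the rule
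\[
\frac{S,-A(x),+A(sx)}{S,-A(0),+A(t)}\ \mathbf{IND}\qquad(x\text{ an eigenvariable}),
\]
the equality axioms for the symbols $X$, and, as further axioms, the sequents of equations provable in \PRA. The {\em depth} of an equation is $0$ and that of $X(\bar t)$ is $1$. A connective or quantifier adds $1$ to the maximal depth of its arguments.

We fix a standard primitive recursive bijection between $\mathbb N$ and $\varepsilon_0$ under which $0$ codes $0$. We write $\prec$ for the induced order and identify ordinals with their codes inside formulas. Four classical facts are used.
\begin{description}
\item[(F1)] For each $\alpha<\varepsilon_0$, \PA\ proves transfinite induction below $\alpha$ for all formulas~\cite{Gentzen}. For $k\geq 1$ and $\alpha<\omega_{k+1}$, \IS{k} proves that every nonempty $\Sigma_1$-definable set of ordinals below $\alpha$ has a least element~\cite{Mints73,Sommer}.
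\item[(F2)] Every $\Pi_2$-theorem of \IS{1} is a theorem of \PRA~\cite{Parsons}.
\item[(F3)] The equations provable in \PRA\ are generated from the defining equations by equational logic and the {\em uniqueness rule}: from $u(0)=v(0)$, $u(sx)=w(x,u(x))$ and $v(sx)=w(x,v(x))$ infer $u(x)=v(x)$~\cite{Goodstein,Schwartz}.
\item[(F4)] For $k\geq1$, every sequent provable in \IS{k} has an \LKI-proof whose cut and induction formulas have depth at most $k$. This is free-cut elimination~\cite{Buss}, applied after writing each induction formula as at most $k$ quantifiers followed by an equation.
\end{description}

\section{Evaluation and Interpretation}
\label{sec:eval}

The {\em interpretation} $\mathcal I(S)$ of a sequent is the disjunction of its members. Here $+A$ is read as $A$, $-A$ as $\neg A$, a block $\blk{F}{t}$ as $\exists i<t\ \mathcal I(F)$, and the auxiliary symbols as in Lemma~\ref{lem:E}.

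An {\em assignment} $\sigma$ maps variables to numbers, almost all of them to $0$, and is coded by a number. The {\em value} $F\sigma\val$ arises by substituting numerals according to $\sigma$ and replacing every closed term by its numeral. The value $S\sigma\val$ of a sequent is the set of values of its formulas, after each block has been written out. Values are called {\em ground}. The constituents of a ground formula are indexed by numbers, and their closed terms are again evaluated.

For a fixed $F$, the value is a primitive recursive function of $\sigma$. \PRA\ proves that it commutes with substitution and with passing to constituents, and that the value of an atom is given by the values of its arguments. We call $+(a=a)$, and $-(a=b)$ for $a\neq b$, {\em true equations}. The other signed equations between numerals are {\em false equations}.

\begin{definition}[$\omega$-proof]
The inferences on finite sets of ground signed formulas are as follows.
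\begin{itemize}
\item $\Ax_\Theta$ has no premises. Its set $\Theta$ of principal formulas consists of one true equation or of a pair $-X(\bar a),+X(\bar a)$.
\item $\bigwedge_F$, for conjunctive $F$, has the principal formula $F$. For each index $j$ it has a premise $j$ with side formula $F_j$.
\item $\bigvee^j_F$, for disjunctive $F$, has the principal formula $F$ and one premise, numbered $0$, with side formula $F_j$.
\item $\Cut_F$ has premises $0$ and $1$ with side formulas $F$ and $F^\bot$.
\item $\Rep$ has one premise, numbered $0$, and no side formula.
\end{itemize}
An inference is {\em correct} if its conclusion contains its principal formulas, and each premise is a subset of the conclusion extended by the respective side formula. An {\em $\omega$-proof} is a well-founded tree of correct inferences.
\end{definition}

In a cut-free $\omega$-proof, every formula arises from a formula of the end sequent by repeatedly taking constituents. The next proposition is a version of the results of Mints~\cite{Mints78} and Buchholz~\cite{Bu91,Bu97}. Since our language differs from theirs, we prove it in the appendix.

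\begin{proposition}
\label{prop:notations}
Let $k\geq1$, and let $S$ have an \LKI-proof whose cut and induction formulas have depth at most $k$. There are an ordinal $\alpha$ with $\omega\leq\alpha<\omega_{k+1}$, a primitive recursive set $H$, and primitive recursive functions $\rt(\sigma)$, $\es(h)$, $\tp(h)$, $o(h)$, $h[j]$ such that \PRA\ proves, for all $\sigma$ and all $h\in H$:
\begin{enumerate}
\item[(a)] $\rt(\sigma)\in H$ and $\es(\rt(\sigma))=S\sigma\val$;
\item[(b)] $\tp(h)$ is a correct inference with conclusion $\es(h)$ and premises $\es(h[j])$;
\item[(c)] $o(h)\prec\alpha$, and for each premise $j$ of $\tp(h)$, $h[j]\in H$ and $o(h[j])\prec o(h)$;
\item[(d)] if $\tp(h)=\Cut_F$, then $F$ is a signed equation.
\end{enumerate}
\end{proposition}

\section{The \SiLKs-calculus}
\label{sec:calculus}

For $\omega\leq\alpha<\varepsilon_0$ we fix, uniformly in $\alpha$, an ordinary symbol $\dec_\alpha$ for the function
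\[
\dec_\alpha(n,r)=\begin{cases} r&\text{if } r\prec sn\text{ and } r\prec\alpha,\\ 0&\text{otherwise.}\end{cases}
\]
Here $sn$ is the numerical successor, so it ranges over the codes of the nonzero ordinals. Thus $\dec_\alpha(n,r)$ always lies below both $sn$ and $\alpha$. Enforcing descent by truncation is a standard device of ordinal recursion, see~\cite{Tait}.

\begin{definition}[Component]
A {\em component} $\varphi$ consists of a sequent $T(n,\bar x)$ with distinguished variables $n,\bar x$, and of the declaration that it is either {\em simple} or {\em transfinite of rank $\alpha$}. The sequent may have further free variables. The {\em links} to $\varphi$ are the sequents
\[
T(n,\bar u)\ \text{ if $\varphi$ is simple,}\qquad T(\dec_\alpha(n,r),\bar u)\ \text{ if $\varphi$ has rank $\alpha$,}
\]
for arbitrary terms $r,\bar u$.
\end{definition}

\begin{table}
\caption{The axioms and rules which \SiLKs\ adds to \LK. The \E-rules may be used in both directions, and $u\to v$ is an instance of a rule of \E.}
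\label{tab:rules}
\centering
\begin{tabular}{|c|}
\hline\\[-1ex]
$+(t=t)\qquad\quad -(t=s(u+t))\qquad\quad -(s(u+t)=t)$\\[2.5ex]
$\quad\dfrac{S[u]}{S[v]}\ \E\qquad\quad
\dfrac{S}{S,\blk{F}{0}}\ \E\qquad\quad
\dfrac{S,\blk{F}{t},F[i\backslash t]}{S,\blk{F}{st}}\ \E\quad$\\[3.5ex]
$\dfrac{T(0,\bar x)\qquad T(sn,\bar x)}{T(t,\bar u)}\ \varphi$\\[2.5ex]
\hline
\end{tabular}
\end{table}

\begin{definition}[\SiLKs-proof]
\SiLKs\ consists of \LK, with weakening and contraction also for blocks, and of Table~\ref{tab:rules}. The subtrees above the two premises of a $\varphi$-inference are its {\em basecase} and its {\em stepcase}, and its eigenvariables are $n,\bar x$. A {\em proof} is a finite tree of inferences such that
\begin{enumerate}
\item each leaf is an axiom, or is a link to a component in whose stepcase it lies;
\item no eigenvariable of an inference is free in its conclusion or in a sequent below it, or is an eigenvariable of an inference below it.
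\end{enumerate}
Each link is marked with the inference it refers to. The {\em rank} of a proof is the largest rank of a transfinite component in it, or $\omega$ if there is none. A proof is {\em analytic} if it is cut-free and each formula in it, inside a block or not, differs from a subformula of the end sequent only in its terms.
\end{definition}

All conditions are syntactic, so correctness of a proof is decidable. A simple component plays the role of a component group of \SiLK, and its links that of the rule $\circlearrowright$. A call $\curvearrowright$ of a closed group corresponds to a $\varphi$-inference with a copy of that group's proof above it. Unlike in \SiLK, a link may pass over intermediate components. A simple component without links infers $S[t]$ from $S[0]$ and $S[sy]$. We call this a {\em case distinction} on the designated occurrences of $t$.

\subsection{Arithmetical Reasoning without Cuts}
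\label{sec:derived}

We write $S\equiv S'$ if the two sequents are connected by \E-inferences, and use $\equiv$ likewise for terms. We write
\[S\Leftarrow S_1;\ldots;S_r\]
if $S$ has a derivation without cuts and transfinite components whose leaves are axioms, links to its own components, and one occurrence of each $S_j$. Its eigenvariables must not be free in the $S_j$. After renaming eigenvariables, such a derivation can be inserted anywhere in a proof. The $S_j$ may then be proved using links to components further down. From now on we describe derivations from the conclusion upwards.

Fix a closed atom $P$. For a term $g$, the sequent $S$ with {\em guard} $g$ is
\[
g\rhd S\ :=\ \blk{-P}{g},\ \blk{+P}{g},\ S.
\]
It expresses that $S$ holds if $g=0$. Guards serve the purpose of the conditions in~\cite{LLM26}, but they are part of the sequent and have no rules of their own. We abbreviate $g\rhd(g'\rhd S)$ by $g,g'\rhd S$. Guards can be weakened and contracted. Moreover $0\rhd S\equiv S$, and $st\rhd S$ is provable, since unfolding the two blocks exposes the axiom $-P,+P$.

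Put $\delta(u,v):=m(u,v,0)+m(0,u,v)$. Then $\delta(u,u)\equiv0$ and $\delta(su,sv)\equiv\delta(u,v)$, while $\delta(su,0)$ and $\delta(0,sv)$ rewrite to terms beginning with $s$.

A case distinction forgets the term to which it was applied. The Mal'cev identities allow us to retain this information.

\begin{lemma}
\label{lem:basic}
For all sequents $S$ and terms $t,u,v$:
\begin{enumerate}
\item[(a)] $S\ \Leftarrow\ t\rhd S;\ \Neg(t)\rhd S$.
\item[(b)] $\delta(u,v)\rhd S[u]\ \Leftarrow\ S[v]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $T(z)$ be $m(0,z,t),\,m(0,\Neg(z),\Neg(t))\rhd S$, with $z$ fresh. Then $T(t)\equiv S$, and we distinguish cases on the occurrences marked by $z$. In $T(0)$ the first guard rewrites to $t$. In $T(sy)$ the second guard rewrites to $\Neg(t)$. In each case weakening removes the other guard.

(b) With fresh variables $n,y,c$, take the simple component
\[
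T(n,y,c)\ :=\ \delta(n,y)\rhd S[m(c\oplus n,\,c\oplus y,\,v)].
\]
Since $m(u,v,v)\to u$, we have $T(u,v,0)\equiv\delta(u,v)\rhd S[u]$. In both the basecase and the stepcase we distinguish cases on $y$. Since $m(c\oplus0,c\oplus0,v)\to v$, we have $T(0,0,c)\equiv S[v]$. The sequents $T(0,sy',c)$ and $T(sn,0,c)$ are provable because their guards rewrite to successors. Finally $T(sn,sy',c)\equiv T(n,y',sc)$, which is a link. \qed
\end{proof}

We next simulate the uniqueness rule by a component. D.~Shamkanov~\cite{Shamkanov} simulates it by a cycle in an equational calculus which has a transitivity rule. Here Lemma~\ref{lem:basic} takes the place of that rule.

\begin{lemma}[Replacement]
\label{lem:repl}
If $\PRA\vdash u=v$, then $S[u]\Leftarrow S[v]$ for every $S$.
\end{lemma}
\begin{proof}
Write $u\sim v$ if $S[u\theta]\Leftarrow S[v\theta]$ and $S[v\theta]\Leftarrow S[u\theta]$ for all sequents $S$ and substitutions $\theta$. This relation is a congruence, is closed under substitution, and contains the defining equations. By (F3) it remains to show that it is closed under the uniqueness rule.

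Assume $u(0)\sim v(0)$, $u(sx)\sim w(x,u(x))$ and $v(sx)\sim w(x,v(x))$. These assumptions are symmetric in $u$ and $v$, and they persist under substitution for the other variables. So it is enough to show $S[u(t)]\Leftarrow S[v(t)]$ for every $t$.

We first prove $D(t)$ by a simple component, where
\[
D(n)\ :=\ \Neg(\delta(u(n),v(n)))\rhd\emptyset .
\]
Note that $\Neg(\delta(r,r))\rhd\emptyset$ is provable for any term $r$, as its guard rewrites to $s0$. In the basecase, $u(0)\sim v(0)$ reduces $D(0)$ to a sequent of this form. In the stepcase, apply Lemma~\ref{lem:basic}(a) to $D(sn)$ and the term $\delta(u(n),v(n))$. The second premise is a weakening of the link $D(n)$. The assumptions reduce the first premise to
\[
\delta(u(n),v(n)),\ \Neg\big(\delta(w(n,u(n)),w(n,v(n)))\big)\rhd\emptyset .
\]
Lemma~\ref{lem:basic}(b) replaces $u(n)$ by $v(n)$ in the second guard, and we again reach a sequent of the provable form.

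Now apply Lemma~\ref{lem:basic}(a) to $S[u(t)]$ and $\delta(u(t),v(t))$. The second premise is a weakening of $D(t)$, and Lemma~\ref{lem:basic}(b) reduces the first to $S[v(t)]$. \qed
\end{proof}

\begin{lemma}
\label{lem:guards}
The following hold for ordinary terms $g,g_1,\ldots,g_r,u,v$, where $r\geq0$.
\begin{description}
\item[(Split)] If $\PRA\vdash g=0\to\bigvee_{j=1}^r g_j=0$, then $g\rhd S\Leftarrow g_1\rhd S;\ldots;g_r\rhd S$.
\item[(Eq)] If $\PRA\vdash g=0\to u=v$, then $g\rhd S[u]\Leftarrow g\rhd S[v]$.
\end{description}
\end{lemma}
\begin{proof}
For (Split), let $t_{r+1}:=s0$ and $t_j:=\Cond(g_j,g_j,t_{j+1})$. \PRA\ proves $g=\Cond(g,t_1,s\,p(g))$, so Lemma~\ref{lem:repl} lets us use the latter term as the guard. We distinguish cases on the first argument of each of these $r+1$ conditionals, from the outside in. This leaves the guards $g_1,\ldots,g_r$, and two guards beginning with $s$, whose sequents are provable.

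For (Eq), contraction and Lemma~\ref{lem:repl} lead to $g,g\rhd S[\Cond(g,v,u)]$. We distinguish cases simultaneously on the first guard and the first argument of $\Cond$. The zero case rewrites to $g\rhd S[v]$, and the successor case is provable. \qed
\end{proof}

For a quantifier-free formula $C$ of \PRA, let $C\rhd S$ denote $g\rhd S$ for an ordinary term $g$ with $\PRA\vdash g=0\leftrightarrow C$. By (Split) the choice of $g$ does not matter.

We use blocks to store instances of a formula. For a coded list $l$, let $|l|$ be its length, $(l)_i$ its $i$-th entry, and $l*e$ its extension by $e$. We write $e\in l$ if $e$ is an entry of $l$. Let $F[e]$ be $F$ with each free variable $x$ replaced by the ordinary term for the value of $x$ under the assignment coded by $e$. Put
\[
\{F\}_l\ :=\ \blk{F[(l)_i]}{|l|}.
\]

\begin{lemma}
\label{lem:store}
The following hold for ordinary terms $e,l$.
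\begin{description}
\item[(Get)] If $\PRA\vdash C\to e\in l$, then $\ C\rhd S,\{F\}_l\ \Leftarrow\ C\rhd S,F[e]$.
\item[(Put)] $C\rhd S,\{F\}_l,F[e]\ \Leftarrow\ C\rhd S,\{F\}_{l*e}$.
\end{description}
\end{lemma}
\begin{proof}
For (Get), bounded search gives a term $r$ such that $C$ provably implies $r<|l|$ and $(l)_r=e$. Take the simple component
\[
T(n)\ :=\ (C\wedge r<n)\rhd S,\blk{F[(l)_i]}{n}.
\]
(Split) reduces the conclusion to $T(|l|)$. It also proves $T(0)$, whose guard is refutable. In $T(sn)$ we unfold $F[(l)_n]$ from the block and split into the guards $C\wedge r<n$ and $C\wedge r=n$. The first case is a weakening of the link $T(n)$. In the second, (Eq) turns $F[(l)_n]$ into $F[e]$, and weakening and (Split) lead to $C\rhd S,F[e]$.

For (Put), let $l':=l*e$ and take the simple component
\[
T(n,c)\ :=\ (C\wedge c+n=|l'|)\rhd S,\{F\}_l,F[e],\blk{F[(l')_i]}{c}.
\]
Adding an empty block and using (Split) reduces the conclusion to $T(|l'|,0)$. In $T(0,c)$, (Eq) changes the bound $c$ into $|l'|$, and weakening and (Split) lead to $C\rhd S,\{F\}_{l'}$. In $T(sn,c)$ we split according to whether $(l')_c=e$ or $(l')_c\in l$. Contraction, followed by (Eq) or (Get) respectively, produces an additional formula $F[(l')_c]$. An \E-inference absorbs it into the last block, whose bound becomes $sc$. Then (Split) leads to the link $T(n,sc)$. \qed
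\end{proof}

Up to terms, the derivations of this subsection contain only $P$ and the formulas of their conclusions.

\begin{example}
\label{ex:min}
Let $\omega\leq\beta<\varepsilon_0$. Let $\mu(z,x)$ be the least among $\beta$ and the ordinals which Turing machine $z$ prints during its first $x$ steps. Let $q$ be an ordinary symbol with $q(z,x,y)=0$ iff $\mu(z,x)\preceq\mu(z,y)$. The formula
\[
A_\beta(z)\ :=\ \exists x\forall y\ q(z,x,y)=0
\]
says that $\mu(z,\cdot)$ attains a minimum. We prove it by the component
\[
T(n,x)\ :=\ (\mu(z,x)\prec n)\rhd +A_\beta(z)
\]
of rank $\beta+1$. After adding the guard $0$, (Split) reduces $+A_\beta(z)$ to $T(\beta+1,0)$. It also proves the basecase. In the stepcase, contraction and two quantifier inferences add $+(q(z,x,y)=0)$, with eigenvariable $y$. We split according to whether this equation holds. If it does, (Eq) produces the axiom $+(0=0)$. Otherwise the guard implies $\mu(z,y)\prec\mu(z,x)=\dec_{\beta+1}(n,\mu(z,x))$. Then weakening and (Split) lead to the link $T(\dec_{\beta+1}(n,\mu(z,x)),y)$.
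\end{example}

\subsection{From \SiLKs-Proof to $\omega$-Proof}

Cut-free \SiLKs-proofs unroll into cut-free $\omega$-proofs. In particular, guards and blocks introduce no foreign formulas into the unrolled proof.

\begin{proposition}[Unrolling]
\label{prop:unroll}
Let $\Phi$ be a cut-free proof of $S$ of rank $\alpha$, with at most $N$ inferences on any branch. For every $\sigma$ there is a cut-free $\omega$-proof $\Phi\sigma\val$ of $S\sigma\val$ whose nodes carry ordinals below $(\alpha+2)^N$, strictly decreasing towards the leaves. For fixed $\Phi$ the construction is primitive recursive, and \PRA\ proves the correctness of the inferences and the decrease of the ordinals.
\end{proposition}
\begin{proof}
A {\em state} is a pair $(v,\tau)$ of a node of $\Phi$ and an assignment. It carries the value under $\tau$ of the sequent at $v$. We generate a tree of states, beginning with the root of $\Phi$ and $\sigma$.

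The value of an axiom is the conclusion of some $\Ax_\Theta$. A logical inference becomes a $\bigwedge$- or $\bigvee$-inference, with an eigenvariable receiving the value $j$ in premise $j$. Structural inferences and \E-inferences become $\Rep$. Finally, let $v$ be the conclusion $T(t,\bar u)$ of a $\varphi$-inference, or a link $T(t,\bar u)$ to it, and let $a$ be the value of $t$. We assign the values of $\bar u$ to $\bar x$. If $a=0$ we move to the premise $T(0,\bar x)$. Otherwise we assign $a-1$ to $n$ and move to $T(sn,\bar x)$. The value of the sequent is unchanged, so this step is a $\Rep$ as well.

The {\em weight} of a number $a$ for a simple component is $a$. For a component of rank $\beta$ it is the minimum of $\beta$ and the ordinal coded by $a$. We attach to $(v,\tau)$ a tuple $(c_1,\ldots,c_N)$ as follows. If the $j$-th inference on the path from the root to $v$ belongs to a component with variable $n$, and the path enters its stepcase, then $c_j$ is the weight of $\tau(n)+1$. For the other inferences on the path, $c_j=0$. All remaining entries are $\alpha+1$.

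A move to a premise lowers the first entry equal to $\alpha+1$. A move along a link lowers the entry of the component referred to, by the form of links and because that entry is positive. By the eigenvariable condition, neither move changes an earlier entry. So the tuples decrease in the lexicographic order, which has type $(\alpha+2)^N$. For fixed $\Phi$, all of this is a finite case distinction over the nodes of $\Phi$, and each case can be verified in \PRA. \qed
\end{proof}

\section{Properties of the Calculus}
\label{sec:properties}

We first show that \SiLKs\ captures \PA\ with and without cut, and then determine the ranks that cut-free proofs need.

\subsection{Soundness \& Completeness}

\begin{theorem}[Soundness]
\label{thm:sound}
If $S$ has a \SiLKs-proof, possibly with cuts, then $\PA\vdash\mathcal I(S)$.
\end{theorem}
\begin{proof}
For a component $\varphi$ with sequent $T$, let $B(n):=\forall\bar x\,\mathcal I(T(n,\bar x))$. The {\em hypothesis} of $\varphi$ is $B(n)$ if $\varphi$ is simple, and $\forall r\,B(\dec_\alpha(n,r))$ if it has rank $\alpha$. We show, from the leaves downwards, that \PA\ derives the interpretation of each sequent from the hypotheses of the components in whose stepcase it lies.

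For axioms and links this is immediate, and \E-inferences are covered by Lemma~\ref{lem:E}. The rules of \LK\ preserve the claim because their eigenvariables are not free in the hypotheses.

Consider a $\varphi$-inference and argue under the hypotheses available at its conclusion. These do not contain $n,\bar x$. We have $B(0)$, and for every $n$ the hypothesis of $\varphi$ implies $B(sn)$. If $\varphi$ is simple, induction gives $\forall n\,B(n)$. If $\varphi$ has rank $\alpha$, then (F1) gives $B(a)$ for all $a\prec\alpha$, because $\dec_\alpha(n,r)\prec sn$. Since $\dec_\alpha(n,r)\prec\alpha$, the hypothesis of $\varphi$ then holds for every $n$, and $\forall n\,B(n)$ follows again. The conclusion of the inference is an instance of this formula. \qed
\end{proof}

\begin{theorem}[Analytic completeness]
\label{thm:complete}
Every ordinary sequent $S$ provable in \PA\ has an analytic \SiLKs-proof with exactly one transfinite component. If $S$ is provable in \IS{k}, $k\geq1$, the rank can be taken below $\omega_{k+1}$.
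\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:notations} to an \LKI-proof of $S$, chosen by (F4) in the case of \IS{k}. We construct a proof whose rank is the resulting $\alpha$. Let the atom $P$ of the guards be a closed instance of an atom of $S$. Let $\F$ be the finite set of signed subformulas of $S$. That is, $\F$ is the closure of $S$ under taking constituents, where for a quantifier binding $x$ we take only $F_x$.

\smallskip\noindent{\em The component.}
Take fresh variables $n$, $h$ and $\bar l=(l_F)_{F\in\F}$. Let $J$ be an ordinary symbol such that $J(n,h,\bar l)=0$ expresses:
\begin{quote}
$h\in H$, $o(h)\prec n$, and every member of $\es(h)$ is a false equation or equals $Fe\val$ for some $F\in\F$ and $e\in l_F$.
\end{quote}
The transfinite component has rank $\alpha$ and the sequent
\[
T(n,h,\bar l)\ :=\ J(n,h,\bar l)\rhd\big(\{F\}_{l_F}\big)_{F\in\F}.
\]

\noindent{\em The end sequent.}
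Let $e_0$ be a term, in the free variables of $S$, for the assignment which gives each of them its own value. Lemma~\ref{lem:repl} turns each $F\in S$ into $F[e_0]$. We add the guard $0$ and, for each $F\in\F$, the block of the empty list. By (Put) we store every $F[e_0]$ in its block, and obtain lists $\bar l_0$. By Proposition~\ref{prop:notations}(a,c), \PRA\ proves $J(\alpha,\rt(e_0),\bar l_0)=0$. So (Split) gives
\[
S\ \Leftarrow\ T(\alpha,\rt(e_0),\bar l_0),
\]
and we infer the latter sequent by the component.

\smallskip\noindent{\em The basecase.}
\PRA\ refutes $J(0,h,\bar l)=0$, so (Split) proves $T(0,h,\bar l)$.

\smallskip\noindent{\em The stepcase.}
Let $C$ be $J(sn,h,\bar l)=0$ and put $n':=\dec_\alpha(n,o(h))$. All implications below are provable in \PRA. By Proposition~\ref{prop:notations}(c), $C$ implies $n'=o(h)$.

Call $F\in\F$ {\em active} if $Fe\val$ is a principal formula of $\tp(h)$ for some $e\in l_F$. This is a primitive recursive condition on $h,\bar l$. Let $e_F$ be a term for the first such $e$. Principal formulas belong to $\es(h)$ and are never false equations. Hence $C$ implies one of the following finitely many conditions, where $F$ and $G$ range over $\F$. By (Split) we may treat each of them separately, with the condition conjoined to $C$ in the guard.
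\begin{enumerate}
\item {\em $\tp(h)$ is $\Rep$ or a cut.} A cut is on an equation, so one of its side formulas is a false equation. Let $j$ be a term for the number of that premise, with value $0$ in the case of $\Rep$. By Proposition~\ref{prop:notations}(b,c), the guard implies $J(n',h[j],\bar l)=0$. So (Split) leads to the link $T(n',h[j],\bar l)$.

\item {\em A signed equation $F$ is active.} Then $Fe_F\val$ is a true equation. By (Get) we obtain $F[e_F]$. If this is $+(t=u)$, the guard implies $t=u$, and (Eq) turns it into an axiom. If it is $-(t=u)$, we split into $t<u$ and $u<t$. In the first case (Eq) replaces $u$ by $s((u\monus st)+t)$, which gives an axiom. The second case is symmetric. Weakening removes the rest of the sequent.

\item {\em Atoms $F=+X(\bar t)$ and $G=-X(\bar u)$ are both active.} By (Get) we obtain $F[e_F]$ and $G[e_G]$. The guard implies that their corresponding arguments are equal. So (Eq) and weakening lead to an axiom of \LK.

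\item {\em A compound formula $F$ is active.} Write $e$ for $e_F$. By contraction and (Get) we obtain $F[e]$ and keep all blocks. We now apply the logical rule for $F[e]$.

If $F$ is conjunctive, then $\tp(h)=\bigwedge_{Fe\val}$. Each premise of the rule contains a constituent $(F[e])_j$, where $j$ is a numeral or a new eigenvariable. For this premise put $h':=h[j]$.

If $F$ is disjunctive, then $\tp(h)=\bigvee^j_{Fe\val}$, where $j$ is given by a term in $h$. For a quantifier we use this term as the witness. For a connective we first split according to its value. The premise contains $(F[e])_j$, and we put $h':=h[0]$.

In either case, let $G:=F_j$ and $e':=e$ if $F$ begins with a connective. If $F$ begins with a quantifier binding $x$, let $G:=F_x$ and let $e'$ be a term for $e$ with the value of $x$ changed to $j$. Then $G\in\F$, and the guard implies that $Ge'\val$ is the side formula of the premise $h'$ of $\tp(h)$. Lemma~\ref{lem:repl} turns $(F[e])_j$ into $G[e']$, and (Put) stores this formula. Let $\bar l'$ be $\bar l$ with $l_G*e'$ in place of $l_G$. By Proposition~\ref{prop:notations}(b,c), the guard implies $J(n',h',\bar l')=0$. So (Split) leads to the link $T(n',h',\bar l')$.
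\end{enumerate}
This completes the stepcase. We have used no cut, and all components other than $T$ are simple. Up to terms, every formula in the proof is $P$ or comes from $\F$. Hence the proof is analytic. \qed
\end{proof}

\begin{corollary}[Cut-elimination]
For an ordinary sequent, provability in \PA, provability in \SiLKs, and analytic provability in \SiLKs\ are equivalent.
\end{corollary}

Suppose that the theorem $S$ has no strong quantifiers, that is, no conjunctive quantifier occurs among its signed subformulas. For its analytic proof $\Phi$, each tree $\Phi\sigma\val$ is then finitely branching and well-founded, hence finite. So one cut-free schema generates finite cut-free proofs of all numerical instances of $S$. If $S$ is prenex, Herbrand sequents, valid modulo the true equations, can be read off from them as usual.

\subsection{Optimality of the Ranks}

The next theorem bounds the rank from below, whatever the strength of the term language. Its proof counts changes of a guess by ordinals, as in Ershov's hierarchy~\cite{Ershov}, and is an analogue of Gentzen's bound for proofs of transfinite induction~\cite{Gentzen}.

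\begin{theorem}
\label{thm:lower}
If $\omega\leq\alpha$ and $\alpha^\omega\leq\beta<\varepsilon_0$, then the formula $A_\beta(z)$ of Example~\ref{ex:min} has no cut-free proof of rank at most $\alpha$. This remains true if symbols for total computable functions are added to the language and true equations are added to \E.
\end{theorem}
\begin{proof}
Suppose that $\Phi$ is such a proof. The ordinals in $\Phi\sigma\val$ lie below $(\alpha+2)^N<\alpha^\omega\leq\beta$. In the extended calculus the construction of Proposition~\ref{prop:unroll} is still correct, since the equations are true. It is still computable, since $\Phi$ contains only finitely many symbols.

By the recursion theorem there is a machine $d$ which follows a branch of $\Phi\sigma\val$, for $\sigma(z)=d$, in the following way. At $\Rep$- and $\bigvee$-inferences it moves to the only premise. At a $\bigwedge$-inference, the principal formula is $+\forall y\ q(d,a,y)=0$ for some $a$. Let $\gamma$ be the ordinal of that node. The machine idles for more than $a$ steps and then prints $\gamma$. It searches for a $b$ with $\mu(d,b)=\gamma$ and moves to premise $b$. It prints nothing else.

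The ordinal $\gamma$ is smaller than $\beta$ and than all ordinals printed earlier. Hence the search succeeds, and $\mu(d,b)\prec\mu(d,a)$. The side formula of premise $b$ is therefore a false equation. Atoms enter the branch only as such side formulas, so the branch contains no axiom. Thus it is infinite, which contradicts the decrease of the ordinals. \qed
\end{proof}

\begin{corollary}
\label{cor:optimal}
For every $\alpha$ with $\omega\leq\alpha<\varepsilon_0$, some theorem of \PA\ has no cut-free proof of rank at most $\alpha$. If $k\geq2$ and $\alpha<\omega_{k+1}$, it can be chosen to be a theorem of \IS{k}. In particular, some theorem of \IS{2} has no cut-free proof using only simple components.
\end{corollary}
\begin{proof}
Take $\beta=\alpha^\omega$. The range of $\mu(z,\cdot)$ is a nonempty $\Sigma_1$-definable set of ordinals below $\beta+1$. By (F1), $A_\beta(z)$ is provable in \PA, and in \IS{k} if $\beta<\omega_{k+1}$. If $k\geq 2$ and $\alpha<\omega_{k+1}$, choose $\gamma<\omega_k$ with $\alpha\leq\omega^\gamma$. Then $\beta\leq\omega^{\gamma\cdot\omega}<\omega_{k+1}$. The last claim is the case $\alpha=\omega$, $k=2$. \qed
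\end{proof}

For formulas of the same shape as $A_\beta$, the bound of Theorem~\ref{thm:complete} has a converse.

\begin{theorem}
\label{thm:exact}
Let $k\geq1$ and let $A$ be an ordinary formula $\exists x\forall y\,(t=u)$, possibly with free variables. Then $\IS{k}\vdash A$ if and only if $+A$ has a cut-free \SiLKs-proof of rank below $\omega_{k+1}$.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{thm:complete}. For the other, let $\Phi$ be a cut-free proof of rank $\alpha<\omega_{k+1}$, and note that $(\alpha+2)^N<\omega_{k+1}$. We argue in \IS{k}, using Proposition~\ref{prop:unroll}, and assume that $A$ fails under $\sigma$.

Call a finite path from the root of $\Phi\sigma\val$ {\em refuting} if all signed equations in its sequents are false. This property is primitive recursive, and the root alone is such a path. By $\Sigma_1$-induction along a path, each formula on it is the value of $+A$, the value of an instance of $+\forall y\,(t=u)$, or an equation. So a refuting path does not end in an axiom. It also has a refuting extension. Indeed, $\Rep$- and $\bigvee$-inferences add no equation, and at a $\bigwedge$-inference the failure of $A$ provides a premise whose side formula is false.

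The ordinals at the ends of refuting paths thus form a nonempty $\Sigma_1$-definable set below $(\alpha+2)^N$ without a least element. This contradicts (F1). \qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Over the numeric sort, we have strengthened the completeness theorem of~\cite{CL} in two respects at once. The $k$-simple fragment is replaced by all of \PA, and proofs with cuts are replaced by analytic proofs. The calculus has to be extended for this, and Corollary~\ref{cor:optimal} shows that its ranks must reach arbitrarily close to $\varepsilon_0$.

The terms of our analytic proofs encode the original proof. The subformula property therefore restricts the logical form of the sequents, but it does not by itself make proof search easy. Two questions remain. One is whether Theorem~\ref{thm:complete} extends to a second sort of individuals, whose elements cannot be stored in numerical lists. The other is which theories correspond to a given range of ranks for end sequents more complex than those of Theorem~\ref{thm:exact}.

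\appendix
\section{Appendix}

We prove Proposition~\ref{prop:notations} by the method of Buchholz~\cite{Bu97}. Let $\pi$ be the given \LKI-proof. To each $\mathbf{IND}$-inference with conclusion $S',-A(0),+A(t)$ we add the premise $S',-A(0),+A(0)$, together with a cut-free \LK-proof of it. Let $\|v\|$ be the height of the subproof ending in the node $v$. Ground formulas are taken over the finitely many symbols of $\pi$, so their evaluation is primitive recursive.

We define a set of finite {\em notations} $h$, the functions $\es,\tp,o,h[j]$, and a number $\deg(h)$, such that the following holds.
\begin{description}
\item[(N)] $\tp(h)$ is a correct inference from the sets $\es(h[j])$ to $\es(h)$. For each premise $j$, $o(h[j])\prec o(h)$ and $\deg(h[j])\leq\deg(h)$. If $\tp(h)=\Cut_F$, then the depth of $F$ is at most $\deg(h)$.
\end{description}

\paragraph{Embedding.}
For each node $v$ and assignment $\sigma$ there is a notation $(v,\sigma)$ of degree $k$ and ordinal $\omega\cdot(\|v\|+1)$. Its end sequent is the value under $\sigma$ of the sequent at $v$.

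If $v$ is an axiom, then \PRA\ proves that this value contains the principal formulas of some $\Ax_\Theta$, and we take the first such inference. Logical inferences and cuts become the corresponding ground inferences, and structural inferences become $\Rep$. The premises are the notations $(v',\sigma)$ for the premises $v'$ of $v$. For an eigenvariable $y$, premise $j$ is $(v',\sigma[y\mapsto j])$.

Let $v$ be the conclusion of an $\mathbf{IND}$-inference as above, with added premise $v_0$, original premise $v_1$ and eigenvariable $x$. For each number $a$ there is a further notation $(v,\sigma,a)$ of degree $k$ and ordinal $\omega\cdot\|v\|+a+1$. Its end sequent is the value of $S',-A(0),+A(a)$. The inferences are as follows.
\begin{itemize}
\item $(v,\sigma)$ follows by $\Rep$ from $(v,\sigma,a)$, where $a$ is the value of $t$.
\item $(v,\sigma,0)$ follows by $\Rep$ from $(v_0,\sigma)$.
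\item $(v,\sigma,a+1)$ follows from $(v,\sigma,a)$ and $(v_1,\sigma[x\mapsto a])$ by a cut on the value of $+A(a)$.
\end{itemize}
All these notations satisfy (N).

\paragraph{Reduction.}
For notations $h_0,h_1$ and a ground signed formula $F$ of depth $d$, there is a notation $h=R_F(h_0,h_1)$ with
\begin{align*}
\es(h)&=(\es(h_0)\setminus\{F\})\cup(\es(h_1)\setminus\{F^\bot\}),\\
o(h)&=o(h_0)\mathbin{\#}o(h_1),\qquad \deg(h)=\max(\deg(h_0),\deg(h_1),d\monus1),
\end{align*}
where $\#$ is the natural sum. We use the first clause that applies.
\begin{enumerate}
\item If $F$ is not principal in $\tp(h_0)$, then $\tp(h)=\tp(h_0)$ and $h[j]=R_F(h_0[j],h_1)$.
\item If $F^\bot$ is not principal in $\tp(h_1)$, then $\tp(h)=\tp(h_1)$ and $h[j]=R_F(h_0,h_1[j])$.
\item If $F$ is atomic, it is not an equation, since $F$ and $F^\bot$ cannot both be true. So both inferences are $\Ax_{\{F,F^\bot\}}$, and $\es(h)$ contains $F$ and $F^\bot$. We take this axiom as $\tp(h)$.
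\item If $\tp(h_0)=\bigwedge_F$ and $\tp(h_1)=\bigvee^j_{F^\bot}$, then $\tp(h)=\Cut_{F_j}$, $h[0]=R_F(h_0[j],h_1)$ and $h[1]=R_F(h_0,h_1[0])$.
\item If $\tp(h_0)=\bigvee^j_F$ and $\tp(h_1)=\bigwedge_{F^\bot}$, then $\tp(h)=\Cut_{F_j}$, $h[0]=R_F(h_0[0],h_1)$ and $h[1]=R_F(h_0,h_1[j])$.
\end{enumerate}
Property (N) passes from $h_0,h_1$ to $h$, because $\#$ is strictly monotone and $F_j$ has depth at most $d-1$.

\paragraph{Elimination.}
For each notation $h$ there is a notation $E(h)$ with end sequent $\es(h)$, ordinal $3^{o(h)}$ and degree $\deg(h)\monus1$. If $\tp(h)=\Cut_F$, then $E(h)$ follows by $\Rep$ from $R_F(E(h[0]),E(h[1]))$. Otherwise $\tp(E(h))=\tp(h)$ and $E(h)[j]=E(h[j])$.

The conditions of (N) on sequents and degrees follow directly from those for $h$. For the ordinals we need $3^\xi\mathbin{\#}3^\eta<3^\zeta$ whenever $\xi,\eta<\zeta$. Write $\max(\xi,\eta)=\omega\cdot\rho+a$ with $a$ finite. Then the natural sum is at most $\omega^\rho\cdot(2\cdot3^a)$, which is less than $\omega^\rho\cdot3^{a+1}\leq3^\zeta$.

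\paragraph{Formalization.}
All functions are defined by recursion on the structure of notations, with substitution in the parameter $j$, and so are primitive recursive. Property (N) is a $\Pi_1$-property of $h$. The argument above proves it in \IS{1} by induction on $h$, so \PRA\ proves it by (F2).

Let $v$ be the root of $\pi$. Put $\rt(\sigma):=E^k((v,\sigma))$, $\gamma_0:=\omega\cdot(\|v\|+1)$ and $\gamma_{j+1}:=3^{\gamma_j}$. Then $\rt(\sigma)$ has degree $0$ and ordinal $\gamma_k$. Since $\gamma_1=\omega^{\|v\|+1}<\omega_2$, we have $\omega\leq\gamma_k<\omega_{k+1}$. Let $\alpha:=\gamma_k+1$, and let $H$ be the set of notations of degree $0$ with ordinal below $\alpha$. Claim (a) holds by construction, and (b)--(d) follow from (N). \qed

\end{document}
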